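# Stable Districting of Minor-Free Networks in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable graph matching problem asks for an assignment of the vertices of a weighted undirected graph to centers with quotas, such that no vertex and center would both gain in distance by being matched to each other. Eppstein, Goodrich, Korkmaz, and Mamano solved it in $O(n\sqrt n\log n)$ time for planar graphs and road networks. We give a randomized algorithm that solves it exactly, with high probability, in $n^{1+o(1)}$ time on every class of graphs that excludes a fixed minor. The centers, quotas, and nonnegative edge lengths are arbitrary. The main step is a near-linear-time algorithm that replaces a vortex of the graph minor structure theorem by polylogarithmically many planar graphs without losing any distance.

We also solve the problem in $O(m\sqrt n)$ time on arbitrary unweighted graphs with $m$ edges, when ties may be broken freely. Finally, we show that almost-linear time for networks with one crossing per edge would give almost-quadratic min-plus multiplication of matrices with polynomially bounded integer entries.

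## 1 Introduction

Dividing a territory among schools, clinics, or polling places is a basic task in geographic computing. Sending everyone to the nearest facility may overload some facilities, so it is natural to give each one a capacity and to resolve the competition for places by distance. Eppstein, Goodrich, Korkmaz, and Mamano [12] formalized this rule as a stable matching problem on a network.

**Definition (Stable graph matching).** We are given a connected undirected graph $G$ with $n$ vertices, $m$ edges, and nonnegative edge lengths. We are also given $k$ vertices called *centers*, with positive integer *quotas* that sum to $n$. An *assignment* maps every vertex to a center and meets each quota. It is *stable* if there is no vertex $u$ and center $c$ such that $u$ is strictly closer to $c$ than to its own center, and $c$ is strictly closer to $u$ than to some vertex assigned to $c$.

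If center–vertex pairs are ranked by distance, then by center index, and then by vertex index, the stable assignment is unique [12]. We call it *canonical*. It is the result of repeatedly matching the first available pair in this ranking.

The algorithm of [12] takes $O(n\sqrt n\log n)$ time. The factor $\sqrt n$ comes from examining every vertex of a separator in each nearest-neighbor operation. We show how to avoid this in every graph class with an excluded minor.

### 1.1 New Results

**Theorem 1.** *Fix a graph $H$. If $G$ is $H$-minor-free, its canonical stable assignment can be computed, with high probability, in $n^{1+o(1)}$ time. More generally, given a vertex set $A$ such that $G-A$ is $H$-minor-free, the time is $n^{1+o(1)}+O(|A|(m+n\log n))$.*

The first bound is optimal up to the $n^{o(1)}$ factor. Apart from one call to the graph minor decomposition algorithm of [17], which planar graphs do not need, it is $n\cdot2^{O(\sqrt{\log n\log\log n})}$. The second bound applies, for example, to a road network drawn with $|A|$ crossings.

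Our contributions are the following.

- Given the decomposition of a minor-free graph, we represent all its distances by pairs of planar graphs in near-linear time (Section 2). The difficulty is to find the few vertices of a vortex that shortest paths must use, without computing those paths.
- For minor-free graphs, we obtain exact distance queries, and exact nearest-neighbor queries under a nonadaptive sequence of site deletions. Each operation takes $n^{o(1)}$ expected time after $n^{1+o(1)}$ randomized preprocessing (Section 3).
- We find a stable assignment, not necessarily the canonical one, in $O(m\sqrt n)$ time in every unweighted graph (Section 4.2). For sparse unweighted graphs this improves the bound of [12] and needs no separators.
- We reduce min-plus multiplication to stable graph matching in networks with many crossings (Section 4.3). Theorem 1 does not improve on [12] for such networks, and the reduction explains the obstacle.

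### 1.2 Prior Related Work

Stable matching is due to Gale and Shapley [16]. Hoffman, Holroyd, and Peres [18] studied it with distances as preferences. The algorithm of [12] combines nearest-neighbor chains with the separator-based data structure of Eppstein, Goodrich, and Mamano [13]. That structure also applies to minor-free graphs. We know of no published polynomial improvement to the resulting matching bound.

Exact distance oracles for planar graphs have advanced through Voronoi diagrams, following Cabello [6]. Charalampopoulos et al. [8] achieved almost optimal space and query time, and Mozes and Prigan [23] achieved almost-linear construction time. These oracles do not maintain a changing set of sites. We use a subroutine of Boneh et al. [5] and of [23]. Our recursive point location follows the style of [8], and our search for Voronoi vertices by side tests follows [5, 23]. Our compression of distance vectors is related to the divide-and-conquer algorithm of Das et al. [10]. Our treatment of deletions adapts geometric methods of Clarkson and Shor [9], Agarwal and Matoušek [3], and Chan [7].

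For minor-free graphs, Abraham and Gavoille [2] used shortest-path separators to approximate distances, and Włodarczyk [26] obtained approximate oracles with near-linear preprocessing. Approximation does not suffice to determine a stable assignment. Representing a vertex by several copies is an idea from metric embeddings [4]. Gluing copies of a cut-open surface is also standard; see Kutz [21].

## 2 Book covers

**Definition.** A *page* is a weighted graph drawn without crossings in a disk, with *terminals* $1,\dots,q$ in order on the boundary. A *book* is a pair $(L,R)$ of pages with equally many terminals. For $x\in L$ and $y\in R$, put
$$D(x,y)=\min_s\bigl(d_L(x,s)+d_R(s,y)\bigr),$$
where $s$ ranges over the terminals. Some page vertices are labeled as *copies* of vertices of $G$. A family of books *covers* $G$ if, for all $u,v$, the minimum of $D(x,y)$ over all books and all copies $x\in L$ of $u$ and $y\in R$ of $v$ equals $d_G(u,v)$. The cover is *sparse* if it has total size $\tilde O(|G|)$ and each vertex has $\tilde O(1)$ copies.

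Here $|G|$ counts vertices and edges, and $\tilde O$ hides powers of $\log n$ and constants depending on $H$.

The simplest example is the *hub book* of a vertex $z$. Both pages are stars whose center is the only terminal, with a copy of each $u$ at distance $d_G(z,u)$. This book accounts for all shortest paths through $z$.

### 2.1 Conventions and tools

Lengths are only added, subtracted, and compared, so we may use infinitesimals, represented by lexicographically ordered tuples. Adding independent random infinitesimals makes lengths positive and shortest paths unique with high probability [24]. We do this afresh whenever uniqueness is needed, and drop the perturbation from the output of that step.

A *dummy edge* is longer than the diameter of the input. We freely add dummy edges and unlabeled vertices to auxiliary graphs, since a path using a dummy edge cannot undercut an input distance.

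We use four known results.

**(T1) Structure [25, 17].** An $H$-minor-free graph has a tree decomposition in which adjacent bags share $O(1)$ vertices and every torso is *almost embeddable*. A torso is the graph on a bag, with each intersection with an adjacent bag made a clique. Almost embeddable means that, after deleting $O(1)$ *apices*, the graph consists of a part embedded in a surface of genus $O(1)$ and $O(1)$ disjoint *vortices*. Each vortex meets the embedded part in vertices $x_0,x_1,\dots$ lying in order around its own empty disk. It has a path decomposition of width $O(1)$ whose $i$th bag contains $x_i$. The entire structure has linear size and can be computed in $n^{1+o(1)}$ time.

**(T2) Multiple-source shortest paths [20].** As a source moves around the outer face of a plane graph $P$, its shortest-path tree undergoes $O(|P|)$ parent changes. In $\tilde O(|P|)$ time we can list them and support distance, level-ancestor, lowest-common-ancestor, and preorder-comparison queries in all these trees, in $\tilde O(1)$ time each. See also [23, Section 2].

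**(T3) Fast Dijkstra [15].** Let $P$ be preprocessed by (T2), and let a graph $W$ share with $P$ only vertices of its outer face. A tree of shortest paths in $P\cup W$ from a vertex of $W$ to all vertices of $W$ can be found in $\tilde O(|W|)$ time, with subpaths in $P$ represented by their endpoints. Here (T2) supplies the entries of the Monge matrices used in [15], and the near-linear-time structure of [19] supplies their subrow minima.

**(T4) Three sites [5], [23, Section 3].** Let $P$ be a bounded-degree plane graph with triangular inner faces and unique shortest paths. After $\tilde O(|P|)$ preprocessing, suppose we are given three outer vertices with additive weights. In $\tilde O(1)$ time we can find the unique inner face, if any, whose vertices lie in three different Voronoi cells.

### 2.2 Vortex-flattening algorithm

A *disk graph* is a union $G=P\cup W$ of the following form. The graph $P$ is drawn without crossings in a disk. Its *portals* $p_0,\dots,p_{r-1}$ lie in order on the boundary and have degree one in $P$. The vertices of $W$ are partitioned into bags $B_0,\dots,B_{r-1}$ of size $O(1)$, with $B_i\cap V(P)=\{p_i\}$. Edges of $W$ stay within a bag or join consecutive bags. Vertices of $B_i$ have *position* $i$.

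In this subsection $P$ also has degree-one terminals, placed on the boundary between $p_{r-1}$ and $p_0$. Our goal is to represent all distances from terminals by few pages. We may assume that $r$ is a power of two, that $P$ and each bag are connected, and that shortest paths in $G$ are unique.

**Visits.** *Dyadic intervals* are obtained by repeatedly halving the range of positions. For such an interval $I$, let $W_I$ be the part of $W$ with positions in $I$, and let $G_I=P\cup W_I$.

A *route* is a shortest path from a terminal to a nonterminal. An *arc* is a path in $P$ from a terminal or portal to a portal. List the vertices of $W$ on a route in order, and take a maximal run with positions in $I$. The subpath from the first to the last vertex of this run is a *visit* to $I$. It lies in $G_I$.

A visit is *closed* if the route later reaches another vertex of $W$. Its *span* is the smallest dyadic interval containing its positions. It is also a visit to its span. A visit that avoids the first and last bags of $I$ is entered by an arc and, if closed, is left by an arc.

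We will compute sets $Z_I\subseteq V(W_I)$, each consisting of at most six bags, such that

$$\text{every closed visit with span } I \text{ contains a vertex of } Z_I.\tag{$*$}$$

**Stars.** For $z\in W_K$, the *star* $(z,K)$ has a new center, joined to the portals of $W_K$ and to copies of the other vertices of $W_K$. Its edge lengths are the distances from $z$ in $G_K$, computed by (T3). If a visit to $K$ contains $z$, this star joins the ends of the visit by a path of the same length.

Stars on disjoint intervals can be added to $P$ along the boundary without crossings. The star centers, terminals, and uncovered portals then lie on the boundary of an enlarged disk. Every path in the resulting graph *expands* to a walk of the same length in $G$, with each center standing for its vertex $z$. The expansion of an edge of $(z,K)$ uses no position outside $K$, because the other portals have degree one in $G_K$.

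**Layers.** Choose integers $i$ and $0\le\ell\le j\le\log_2r$, and a bit value. Consider the dyadic intervals $K$ of size $2^\ell$ whose positions have that value in bit $j$. For each, take the star of the $i$th vertex of $Z_K$, if there is one. These stars form a *layer*. A layer *on* $I$ keeps only the stars with $K\subseteq I$.

There are $\tilde O(1)$ layers. For any $z\in Z_K$ and any position outside $K$, some layer contains $(z,K)$ and leaves that position uncovered. To obtain it, use the highest bit in which the position differs from those of $K$.

The following lemma lets us intercept routes without enumerating them.

**Lemma 2.** *Let $|I|>1$, and suppose that sets satisfying $(*)$ are known for all dyadic $K\subsetneq I$. In $\tilde O(|I|)$ time we can compute subsets $X_I$ and $Y_{I,K}$ of $V(W_I)$, each of size $\tilde O(1)$, with the following property.*

*Let a route contain consecutive parts $\alpha_0E_1\alpha_1E_2\alpha_2$, where the $\alpha_i$ are arcs and $\alpha_0$ starts at a terminal or outside $I$. Suppose that $E_1$ is a visit to a half $I'$ of $I$, and $E_2$ is a visit to a dyadic subinterval $K$ of the other half $I''$. Then either the first vertex of $E_2$ is in $Y_{I,K}$, or $\alpha_2$ ends in $I'$ and $E_1$ contains a vertex of $X_I$.*

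*Proof.* We describe the construction when $I'$ is the left half, and take the union with its mirror image. Let $e$ be the first position of $I$.

- For each graph $\Gamma$ consisting of $P$, a layer on $I'$, and a layer on $I''$, compute a shortest-path tree from $p_e$. For each dyadic $K\subseteq I''$ and each of its two end portals, put into $Y_{I,K}$ the first portal of $I''$ on the tree path to that end portal.
- For each graph $\Gamma$ consisting of $P$ and a layer on $I''$, find the least $i^*\in I'$, if any, with $d_\Gamma(p_e,p_{i^*})<d_P(p_e,p_{i^*})$. Put into $X_I$ the sets $Z_J$ of all dyadic $J\subseteq I'$ containing $i^*$.

There are $\tilde O(1)$ such graphs, so (T3) gives the time bound. Both $E_1$ and $E_2$ are closed. Let $K_1,K_2$ be their spans, and use $(*)$ to choose $z_i\in E_i\cap Z_{K_i}$.

*Case 1: $\alpha_2$ ends outside $K_1$.* It also ends outside $K_2$. Choose $\Gamma$ of the first kind that contains both stars $(z_i,K_i)$ and leaves the end of $\alpha_2$ uncovered. Let $C_1$ be $\alpha_0$ followed by the edge to the first star's center. Let $C_2$ be $\alpha_2$ preceded by the edge from the second star's center. These are disjoint paths, each joining two boundary points of the disk.

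The path $C_1$ contains $p_e$ or separates it from all portals of $I''$. The path $C_2$ contains an end portal of $K$ or separates the two end portals. Thus some end portal $p$ of $K$ lies on $C_2$ or is separated from $C_1$ by $C_2$. The tree path $\gamma$ from $p_e$ to $p$ therefore meets $C_1$ at a vertex $x$ before reaching any portal of $I''$, and later meets $C_2$ at a vertex $y$.

The part of the route between $x$ and $y$ is represented in $\Gamma$ with its exact length. Hence $\gamma[x,y]$ expands to a shortest walk in $G$, which by uniqueness is that part of the route. The first portal of $I''$ in this expansion is the first vertex of $E_2$. Stars on $I'$ hide no portals of $I''$, so it is also the first portal of $I''$ on $\gamma$. It was therefore put into $Y_{I,K}$.

*Case 2: $\alpha_2$ ends in $K_1$.* Choose $\Gamma$ of the second kind containing $(z_2,K_2)$. Let $a\in K_1$ be the position where $\alpha_0$ ends. Both $\alpha_1$ and $\alpha_2$ join $K_1$ to $I''$ and avoid $\alpha_0$. Their positions in $K_1$, named in increasing order, thus satisfy $a<a'<a''$.

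For $e\le i\le a$, a path in $\Gamma$ from $p_e$ to $p_i$ that uses a star meets $\alpha_0$ both before its first star and after its last. Shortcutting along $\alpha_0$ gives a path in $P$ that is no longer. So $d_\Gamma(p_e,p_i)=d_P(p_e,p_i)$.

On the other hand, a shortest path in $P$ from $p_e$ to $p_{a''}$ meets whichever of $\alpha_1,\alpha_2$ has an end at $a'$. From the meeting point, the unique shortest path in $G$ to $p_{a''}$ runs through $E_2$. That path is represented in $\Gamma$ and does not lie in $P$. So $d_\Gamma(p_e,p_{a''})<d_P(p_e,p_{a''})$.

Consequently $a<i^*\le a''$. This gives $i^*\in K_1$, and hence $z_1\in X_I$. ∎

Using these candidates directly as $Z_I$ would multiply the set sizes at each level. The next algorithm prunes them to two bags.

**Algorithm 1.** Bag selection

**Input:** a disk graph with terminals.
**Output:** a set $Z_I$ for every dyadic interval $I$.

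1. Set $Z_{\{i\}}=B_i$ for each position $i$.
2. Process the other intervals $I$ by increasing size. With $I',I''$ the halves of $I$:
   - (a) Put the first and last bags of both halves into $Z_I$.
   - (b) Apply Lemma 2. From each vertex of $X_I\cup Y_{I,I'}\cup Y_{I,I''}$, compute a tree of shortest paths in $G_I$ to all of $W_I$.
   - (c) Among the arcs of these trees that join the two halves, if any, choose an arc $\beta$ whose end positions $i<j$ maximize $j-i$. Add $B_i$ and $B_j$ to $Z_I$.

**Lemma 3.** *Algorithm 1 takes $\tilde O(|G|)$ time and its output satisfies $(*)$.*

*Proof.* After (T2), each interval costs $\tilde O(|I|)$ time. We prove $(*)$ by induction; singletons are immediate. Suppose that a closed visit $E$ with span $I$ avoids $Z_I$. By step (a), it is entered and left by arcs, and it changes halves only by arcs. Apply Lemma 2 to its first two visits to halves. Then $E$ contains a source of step (b), so by uniqueness it lies in that source's tree.

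Thus $E$ contains an arc considered in step (c). By the choice of $\beta$, this arc has an endpoint $p$ with position in $[i,j]$. Since $E$ avoids $B_i\cup B_j$, the position is strictly between $i$ and $j$.

The set $V(\beta)\cup B_i\cup B_j$ separates $p$ from the terminals and from all positions outside $I$. Hence $E$, extended by its entering and leaving arcs, meets $\beta$ both before and after $p$. Its subpath between these meetings lies in $G_I$ and is the unique shortest path in $G$. As $\beta$ is shortest in $G_I$, that subpath lies on $\beta$. But $p\notin\beta$, a contradiction. ∎

We can now show that two stars suffice for a whole route.

**Lemma 4.** *In $\tilde O(|G|)$ time we can construct $\tilde O(1)$ pages with the terminals of $G$, each of size $O(|G|)$ and with at most one copy of each vertex, with the following property. For every terminal $s$ and nonterminal $u$, the minimum page distance from $s$ to a copy of $u$ is $d_G(s,u)$.*

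*Proof.* For $|J|>1$, enlarge $Z_J$ to $Z_J^+$ by adding $X_J$ and the sets $Y_{I,K}\cap V(W_J)$, for all dyadic $I\supseteq J$ and both halves $K$ of $J$. For singletons let $Z_J^+=Z_J$. These sets have size $\tilde O(1)$.

Define layers from the sets $Z^+$. Each page consists of $P$ and two layers that use the same bit with opposite values. Any one star of these sets occurs in some page, and so do any two stars on disjoint intervals. By expansion, no page underestimates a distance.

A route that avoids $W$ lies in every page. Otherwise let $I$ be the span of all its vertices in $W$. If the route meets $Z_I^+$, one star represents it. If not, it consists of at least two visits to the halves of $I$, joined by arcs, together with initial and final paths in $P$. Three or more such visits would make it meet $Z_I^+$, by Lemma 2. So there are exactly two, $E_1$ and $E_2$.

The visit $E_1$ is closed, so by $(*)$ a star on its span represents it. Let $J$ be the span of $E_2$, and suppose that $E_2$ avoids $Z_J^+$. Then it begins with a visit to a half $K$ of $J$, followed by an arc to the other half of $J$. That arc does not end in the half of $I$ containing $E_1$. Lemma 2 puts the first vertex of $E_2$ in $Y_{I,K}$, a contradiction. Hence a star on $J$ represents $E_2$. The two spans are disjoint, so some page represents the route. ∎

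### 2.3 From disks to minor-free graphs

In the constructions below, a path between copies either uses a dummy edge or corresponds to an equally long walk in $G$. It therefore suffices to show that each distance is attained.

**Lemma 5.** *A sparse cover of a disk graph can be computed in $\tilde O(|G|)$ time.*

*Proof.* Using temporary dummies, assume that $P$ is connected and has a portal. Compute a shortest-path forest in $P$ rooted at all portals. Its root paths are also shortest in $G$, since any path from a portal ends with a path in $P$ from some portal.

Contract each bag to its portal and add a root adjacent to all portals. The result is planar, and the forest extends to a spanning tree. Weight portals by their bag sizes, dummies by zero, and other vertices of $P$ by one. In linear time we find two root paths whose removal leaves components with at most two thirds of the weight [22]. We recurse on the corresponding subgraphs of $G$, which are disk graphs after adding dummies. The depth is $O(\log n)$.

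It remains to cover the shortest paths meeting a removed path or its bag $B_j$. Use hub books for the vertices of $B_j$. Let $Q$ be the removed path without its portal. Cut the disk open along the removed path and delete $B_j$. After a cyclic shift of positions, this is a disk graph with two copies of $Q$ on the boundary, between the last and first portals.

For each copy of $Q$ in turn, attach terminals to its vertices by zero-length edges and apply Lemma 4. Number the terminals along $Q$, and form a book from every ordered pair of the resulting pages.

Suppose that a shortest $u$–$v$ path avoids $B_j$ and meets $Q$ at $s$. Its part from $s$ to $u$ can be chosen to follow $Q$ and then leave $Q$ permanently. This part survives the cut, starting at one of the copies of $s$. The same holds for $v$, so one of the books attains $d_G(u,v)$. Each recursion level uses near-linear time and $\tilde O(1)$ copies per vertex. ∎

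**Lemma 6.** *Given an almost-embedding of $G$, a sparse cover can be computed in $\tilde O(|G|)$ time.*

*Proof.* Use hub books for the apices and delete them. Replace each vortex vertex by one vertex per bag containing it, chained by zero-length edges. The replacement of $x_i$ in bag $i$ becomes a portal, joined to $x_i$ by a zero-length edge. Keep one labeled representative of each original vertex. Add a trivial vortex if there is none, connect the embedded part by dummy edges, and make shortest paths unique.

In each vortex disk, place an auxiliary root adjacent to its portals. Take the cellular embedding determined by the rotation system. Extend the root edges by a shortest-path forest from all portals. A tree–cotree decomposition [11] yields $O(1)$ further edges such that cutting along them and the forest leaves a disk. If no edge is needed, we already have a disk graph. Otherwise let $C$ consist of these edges and the forest paths from their ends to the roots. Cutting along $C$ alone also leaves a disk $\Delta$.

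Use hub books for the $O(1)$ bags whose portals lie on $C$. Call the roots and the branch vertices of $C$ *corners*. They divide $C$ into $O(1)$ *sides*, each occurring twice on the boundary of $\Delta$.

Start with one copy of $\Delta$. In each of a constant number of rounds, glue a new copy to every unglued side, along the other occurrence of that side. The result is a disk with all corners on its boundary. Delete the roots and the portals on $C$, and give each copy of $\Delta$ its own copy of the remaining vortex bags. Consecutive surviving portals were consecutive neighbors of a boundary root. We therefore obtain a disk graph, with $O(1)$ copies of each vertex.

A shortest path avoiding the hub bags meets each of the $O(1)$ forest paths of $C$ in a subpath, by uniqueness. It thus splits into $O(1)$ segments, each running along a side or having its interior off $C$. Every segment occurs in every copy of $\Delta$ with its vortices. To continue from one segment to the next at a vertex $x$, we cross at most $\deg_C(x)=O(1)$ sides incident to $x$. A constant number of rounds therefore suffices to contain a copy of the whole path. Now apply Lemma 5. ∎

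**Theorem 7.** *Given the decomposition (T1) of an $H$-minor-free graph, a sparse cover can be computed, with high probability, in $\tilde O(n)$ time.*

*Proof.* Take a centroid node of the decomposition tree. For each remaining subtree, let $G_i$ be the subgraph induced by its bags, and let $A_i$ be the $O(1)$ vertices it shares with the centroid bag. Compute distances in $G_i$ from $A_i$.

Give each torso edge $xy$ the least of its actual length and the values $d_{G_i}(x,y)$ with $x,y\in A_i$, using a dummy length if there is none. The torso then preserves the distances between its vertices. Cover it by Lemma 6. For every $u\in G_i-A_i$ and $x\in A_i$, attach to each copy of $x$ a pendant copy of $u$ at distance $d_{G_i}(u,x)$.

This accounts for every shortest path meeting the centroid bag. Any other shortest path lies in some $G_i-A_i$, on which we recurse with its subtree. Each torso is processed once. Each vertex takes part in $O(\log n)$ levels and receives $\tilde O(1)$ copies per level. ∎

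## 3 Nearest neighbors in a book

Fix a book $(L,R)$. Set
$$b=2^{\lceil\sqrt{\log n\log\log n}\,\rceil},\qquad h=\lceil\log_b n\rceil.$$
We write $\mu$ for any factor of the form $2^{O(\sqrt{\log n\log\log n})}$. It absorbs both $b^{O(1)}$ and $(\log n)^{O(h)}$.

We first normalize both pages. Replace each terminal by a new pendant terminal at distance zero, and pad to at least three terminals. By standard vertex splitting and dummy edges, make each page a bounded-degree triangulated disk with unique shortest paths, whose outer cycle consists of the terminals and whose nonterminals induce a connected graph. Call the outer edges *gaps*.

Finally, add a penalty $M$ to each edge for each of its terminal endpoints, where $M$ is much larger than all distances in both pages. Shortest paths then have no terminal in their interiors. We omit the penalty from reported distances.

### 3.1 Walls and junctions

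Work in either page. A *weighting* is a function $F$ on an interval $J$ of terminals. For a nonterminal $v$, put
$$F^*(v)=\min_{s\in J}\bigl(F(s)+d(s,v)\bigr).$$
The minimizing terminal, with ties broken by index, *owns* $v$. Every terminal owns itself. This is the Voronoi diagram of the penalized page with weights $F$ on $J$ and $M$ elsewhere.

The *spoke* of a vertex is the shortest path to it from its owner. All vertices of a spoke have the same owner. A *wall* consists of an edge whose ends have different owners, together with their two spokes. It is a simple path between two terminals and divides the disk into two sides. As seen from an inner face $\phi$, its *far arc* is the open boundary arc on the side away from $\phi$. In particular, a gap is a wall whose far arc is that gap.

Three distinct gaps divide the terminals into three arcs. Color each vertex by the arc containing its owner. Sperner's lemma gives an inner face with all three colors. It is unique: the color classes are connected, so two such faces and the outer face would give a plane drawing of $K_{3,3}$. We call this face the *junction* of the three gaps. Its three walls divide the rest of the disk into three sectors, each containing one of the gaps.

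Now mark any $t$ gaps, dividing the terminals into *pieces*. The *skeleton* consists of the marked gaps and the walls of the junctions of all triples of marked gaps.

**Lemma 8.** *There are at most $2t$ such junctions. For every inner face $\phi$, the far arcs of some three or fewer skeleton walls contain all marked gaps. For any such choice of walls, the terminals outside these far arcs lie in at most three pieces. These pieces contain the owners of the vertices of $\phi$, and every path to $\phi$ from another piece meets a chosen wall.*

*Proof.* Contract the vertices owned by each piece, and put a vertex in each of the $f$ junctions, adjacent to its three pieces. This bipartite planar graph gives $3f\le2(f+t)$.

If $\phi$ is one of the junctions, use its own three walls. Otherwise we claim that two walls suffice. Walls with four distinct end terminals are disjoint, so their ends do not alternate. If the claim fails, no two far arcs contain all gaps, so any two are disjoint or nested. There are then three distinct maximal far arcs containing marked gaps. Pick one such gap in each. The face $\phi$ lies in a sector of their junction, and the wall of that sector has two of these gaps in its far arc. This contradicts maximality.

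Removing at most three open arcs leaves at most three closed arcs of the boundary. None contains a marked gap, so each lies in one piece. A path to $\phi$ from a terminal in a far arc must meet that arc's wall. It cannot be a spoke, because the vertices of a wall are owned by its two end terminals. ∎

The side of a given wall containing a face $\phi$ with a nonterminal vertex $v$ can be found in $\tilde O(1)$ time. Choose the end terminal $s$ of the wall that minimizes $F(s)+d(s,v)$, taking $F=M$ outside $J$. The shortest path from $s$ to $v$ shares a prefix with one spoke and avoids the other. Using (T2), find where it leaves the wall and read the side from the order of edges there. If $v$ is on the wall, inspect the position of $\phi$ around $v$.

### 3.2 Compressed distance vectors

Fix a tree of intervals over the terminals, with degree at most $b$, height $O(h)$, and singleton leaves. Call these intervals *blocks*. A *dictionary* is a collection of weightings of blocks, such that the restriction of each member to each child block is stored as another member plus a constant.

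For a nonterminal $c$ of $L$, let $f_c(s)=d_L(c,s)$.

**Lemma 9.** *A dictionary with $\tilde O(|L|)$ members, including every $f_c$, can be computed in $|L|\mu$ time.*

*Proof.* For a nonleaf block $J$, let $V_J$ consist of the nonterminals whose parent in the shortest-path tree from $s$ is not the same for all $s\in J$. For the root, let it contain all nonterminals. By (T2), these sets have total size $O(|L|)$ on each level, and can be read from the list of parent changes. Take the members $f_c|_J$ for $c\in V_J$, and a zero weighting for each leaf.

Let $c\in V_J$ and let $J'$ be a nonleaf child of $J$. The paths from $c$ to the terminals of $J'$ coincide until they first reach a vertex $c'\in V_{J'}$. Such a vertex exists because the paths have different ends. On $J'$ we have $f_c=d_L(c,c')+f_{c'}$.

Thus $c'$ is the nearest ancestor of $c$ belonging to $V_{J'}\subseteq V_J$, in the tree of any one terminal of $J'$. Sorting $V_J$ in preorder and scanning with a stack finds all these ancestors in $\tilde O(|V_J|)$ time. ∎

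**Lemma 10.** *A page $R$ and a dictionary with $g$ members can be preprocessed in $(|R|+g)\mu$ time for the following queries. Given a weighting $F$ of an interval $J$, as a concatenation of $t$ members shifted by constants, we can compute in $t^{O(1)}\mu$ time:*

1. *the value $F^*(v)$ and the owner of any nonterminal $v$;*
2. *the junction of any three gaps incident to $J$.*

*Proof.* For each nonleaf member, we store its skeleton, with the gaps around its child blocks marked. We first explain how to answer queries from these skeletons.

*Owners.* For a single member, take a face incident to $v$ and test it against all skeleton walls. Find the walls of Lemma 8 by brute force. They leave at most three child blocks that can contain the owner. Recurse on these and return the best answer. This takes $3^{O(h)}b^{O(1)}=\mu$ time. For a concatenation, query every member.

*Junctions.* By splitting members into $O(bh)$ additional ones, assume that each lies within one color arc. Let $\psi$ be the required junction. We collect a small set of terminals containing the owners of its vertices. Our tool is the parity form of Sperner's lemma: for two fixed colors, a side of a wall contains the junction exactly when its boundary has an odd number of edges joining those colors.

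Consider a member with block $B$, and suppose that a terminal of $B$ owns a vertex of $\psi$ under $F$. Of the three given gaps, take the one that does not bound the color arc containing $B$. Recolor using this gap and the two gaps around $B$, calling the vertices owned by $B$ green. Then $\psi$ is also the junction of this coloring.

Take a spoke for the member's own weighting. If one of its vertices is green, that vertex has the same owner under $F$ as under the member, and so does every earlier vertex. Hence the green vertices form a prefix of the spoke. Binary search, using owner queries and (T2), finds this prefix. We can therefore find all edges between green and other vertices on any wall of the member's skeleton. The colors on the outer cycle are known, so parity tells us which side of the wall contains $\psi$.

Lemma 8 now leaves at most three children of $B$ that can contain the desired owner. Recursing on them produces $3^{O(h)}$ candidate terminals. We run this procedure for every member of the concatenation. When the supposition is false, it merely locates a different junction and produces unnecessary candidates.

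The face $\psi$ may also have a vertex that is a terminal outside $J$. For any terminal $s\notin J$, an edge from $s$ to a nonterminal defines a wall of $F$ ending in $J$. Its two spokes are monochromatic in the original coloring, so parity again gives the side containing $\psi$. Binary search among the terminals outside $J$ leaves at most two further candidates.

Apply (T4) to every triple of candidates with their weights, and check each returned face by owner queries. The triple of true owners returns $\psi$.

Finally, a member is a concatenation of at most $b$ members from the level below. We can thus build the skeletons bottom-up, with $O(b^3)$ queries per member. ∎

Apply Lemma 10 twice: to the dictionary of Lemma 9 on page $R$, and to its negation on page $L$. The first structure evaluates $D(c,v)=f_c^*(v)$. The second evaluates $\min_{s\in J}(f_c(s)-f_{c'}(s))$ for any interval $J$. By binary search, it also finds the first terminal of $J$ where $f_c<f_{c'}$. Each operation takes $\mu$ time.

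### 3.3 Sampling algorithm

Let some labeled vertices of $L$ be *sites*. We want to delete sites and to find the site minimizing $D(c,v)$ for a query $v$. Sort the sites by label, and add to $f_c$ an infinitesimal multiple of the rank of $c$ that dominates the random perturbations. Distinct sites then never tie, and smaller labels win original ties.

For two sites $c,c'$, the terminals where $f_c<f_{c'}$ form a cyclic interval. Otherwise a shortest path from $c$ to a terminal that it wins would meet such a path from $c'$. Exchanging their tails would give a contradiction.

Given $N>b$ sites, draw $b$ independent uniform samples, and let $F$ be the pointwise minimum of their vectors. A site $c$ *conflicts* with a terminal $s$ if $f_c(s)<F(s)$. It conflicts with a nonterminal $v$ of $R$ if $D(c,v)<F^*(v)$.

**Lemma 11.** *In $N\mu$ time we can construct $O(b)$ lists of sites, each of size $O((N/b)\log n)$ with high probability. Given a nonterminal $v$ of $R$, we can find in $\mu$ time at most nine lists that together contain all sites conflicting with $v$.*

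*Proof.* A fixed vertex has at least $x$ conflicts only if the sample misses its $x$ best sites. This has probability at most $e^{-bx/N}$. So with high probability every vertex has $O((N/b)\log n)$ conflicts.

Along the terminals, the sample attaining $F$ has no alternation $c,c',c,c'$. It therefore forms at most $2b-1$ runs, which we find successively by the searches of Section 3.2. Mark the gaps around the runs.

Suppose that a site $c$ conflicts with a terminal of the run of $c'$, but with neither end of the run. Then the whole interval where $f_c<f_{c'}$ lies inside the run, and $c$ conflicts with no other terminals. Call the first terminal of this interval the *start* of $c$. Sort the at most $N$ starts, and mark the gap before every $\lceil N/b\rceil$th one.

There are $O(b)$ pieces. For each, list the sites conflicting with any of its terminals. Each listed site conflicts with an end of the piece, or has its start in the piece after the first terminal. The latter holds for at most $N/b$ sites, so the lists have the required size.

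Since $F$ is a concatenation of $O(b^2h)$ shifted members, Lemma 10 computes its skeleton in $\mu$ time. Add a list of conflicts for each vertex of its $O(b)$ junctions. All lists can be built by testing every site.

For a query $v$, apply Lemma 8 to an incident face. Return the lists of the at most three pieces and of the at most six junction vertices defining the chosen walls. Suppose that $c$ conflicts with $v$, and let $s$ attain $D(c,v)$. By the triangle inequality, $c$ conflicts with every vertex on the shortest path from $s$ to $v$. If $s$ lies in a returned piece, we are done. Otherwise the path meets a chosen wall at a nonterminal $x$, which lies on the spoke of a junction vertex $y$ of that wall. Then
$$D(c,y)\le D(c,x)+d(x,y)<F^*(x)+d(x,y)=F^*(y),$$
so $c$ is in the list of $y$. ∎

The lists have total size at most $\lambda N/2$ for some $\lambda=O(\log n)$. Call a site *popular* if it occurs in more than $\lambda$ lists. At most half of the sites are popular.

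**Algorithm 2.** Nearest neighbors under deletions

**Input:** a set of sites, followed by queries and deletions.
**Output:** the nearest surviving site for each query.

1. *Build.* With at most $b$ sites, make a leaf that answers by brute force. Otherwise sample and apply Lemma 11. Build one child for the popular sites, and one for the unpopular sites of each list. If a list exceeds its size bound, keep the sample but build no children and answer by brute force.
2. *Query.* Return the best of the samples, the answer of the popular child, and the answers of the children of the nine lists.
3. *Delete.* Remove the site. If it was sampled at this node, rebuild this subtree from its surviving sites. Otherwise delete it from the children containing it.

**Lemma 12.** *Algorithm 2 is correct and is initialized on $N$ sites in $N\mu$ time. For a polynomially long sequence of operations independent of its random choices, each operation takes $\mu$ expected time.*

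*Proof.* All current samples survive. The nearest site is therefore a sample or conflicts with the query, and correctness follows from Lemma 11 by induction.

A path from the root has $O(\log n)$ steps to popular children and $O(h)$ steps to list children. A site passes either to the popular child or to at most $\lambda$ list children. It thus belongs to $\lambda^{O(h)}O(\log n)=\mu$ nodes, which gives the construction time. A query visits $(9\log n)^{O(h)}=\mu$ nodes. The probability of any oversized list is an arbitrarily small inverse polynomial, so such nodes contribute negligibly to its expected time.

For deletions, condition on the random choices of a node's ancestors. These determine its sites and its sequence of deletions. After each deletion, its sample is either redrawn or conditioned on avoiding the deleted site. By induction, it consists of $b$ independent uniform draws from the $N'$ surviving sites. The next deletion therefore triggers a rebuild with probability at most $b/N'$, at cost $N'\mu$. Summing over the $\mu$ nodes containing the site proves the bound. ∎

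**Theorem 13.** *An undirected $H$-minor-free graph with nonnegative lengths and a set of sites can be preprocessed in $n^{1+o(1)}$ time to support site deletions, exact nearest-site queries with ties broken by index, and exact distance queries. Preprocessing succeeds with high probability. Each operation in a polynomially long sequence independent of the random choices then takes $\mu=n^{o(1)}$ expected time.*

*Proof.* Apply (T1) and Theorem 7. In each book, run Algorithm 2 on the left copies of the sites. To delete a site, delete its $\tilde O(1)$ copies. To find the site nearest to $v$, query its $\tilde O(1)$ right copies and take the best answer. For a distance query, evaluate $D$ on the $\tilde O(1)$ relevant pairs of copies. ∎

## 4 Stable graph matching

### 4.1 Nearest-neighbor chain algorithm

We use the reduction of [12]: the canonical assignment can be found with $O(n)$ nearest-neighbor queries and deletions on two sets, the unmatched vertices and the unfilled centers.

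*Proof of Theorem 1.* Implement both sets by Theorem 13. All answers are exact and ties are broken by index, so the input alone determines the sequence of operations. The expected time is $n^{1+o(1)}$. Restarting runs that exceed twice this bound, at most $O(\log n)$ times, gives success with high probability.

For the second statement, apply Theorem 13 to the components of $G-A$. From each $z\in A$, run Dijkstra's algorithm in $G$ and sort both sets by distance and index. A query also considers the first surviving entry in each of these $|A|$ lists, reached through $z$. Every shortest path lies in $G-A$ or meets $A$, so the best candidate is correct. Skipping deleted entries costs $O(|A|n)$ in total. ∎

### 4.2 Level-cutting algorithm

For short integer edges, no structural assumption is needed. Let $\ell(v)$ be the length of the longest edge at $v$, and let $\Lambda=\sum_v\ell(v)$. We use the two-phase argument familiar from unit-capacity flow [14].

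**Theorem 14.** *In any connected graph with positive integer lengths, some stable assignment can be found deterministically in $O((m+n\log n)\sqrt\Lambda)$ time. For unit lengths the time is $O(m\sqrt n)$.*

*Proof.* We always match a closest available pair. The result is stable: a blocking pair would have been available, and strictly closer, at the earlier of the two matches that it objects to. Let $T=\lceil\sqrt\Lambda\rceil$.

The first phase proceeds in rounds. Compute each vertex's distance $\delta(v)$ from the unfilled centers, and let $\rho$ be its minimum over unmatched vertices. End the phase if $\rho>T$. Otherwise form the acyclic graph of edges $u\to v$ with $\delta(v)=\delta(u)+\operatorname{length}(uv)\le\rho$. An available pair has distance $\rho$ exactly when its vertex is reachable from its center in this graph.

Search depth-first from each unfilled center in turn, matching the unmatched vertices found, and stop when its quota is met. Discard a vertex for the rest of the round when a search retreats from it, and discard edges into it when they are met. The searches cost $O(m)$, plus $O(\rho+1)$ for the unfinished path of each center that fills. No available pair at distance $\rho$ remains. Hence there are at most $T+1$ rounds, and unfinished paths cost $O(kT)$ in total.

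For the second phase, define
$$S_t=\{v:\ t\le\delta(v)<t+\ell(v)\},\qquad t=1,\dots,T.$$
Each $v$ lies in at most $\ell(v)$ of these sets, so some $S_t$ has size at most $\Lambda/T$. Every path from an unfilled center to an unmatched vertex meets $S_t$, at its first vertex with $\delta\ge t$.

Run Dijkstra's algorithm from each vertex of $S_t$, obtaining the centers and vertices in distance order. A closest available pair is found by minimizing, over $S_t$, the sum of the distances to the first unfilled center and the first unmatched vertex. All remaining matches cost $O(n|S_t|)$ time.

For unit lengths, $\Lambda=n$ and breadth-first search replaces Dijkstra's algorithm. ∎

### 4.3 Networks with many crossings

Graphs drawn with at most one crossing per edge still have $O(\sqrt n)$ separators. The following reduction, in the spirit of the grid constructions of Abboud and Dahlgaard [1], shows what it would take to extend Theorem 1 to them.

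**Theorem 15.** *The min-plus product of two $N\times N$ matrices with integer entries in $[0,U]$, $U\ge2$, reduces to $O(\log U)$ computations of canonical assignments. Each is on a weighted graph with $O(N^2)$ vertices and at most one crossing per edge.*

*Proof.* By binary search, it suffices to decide for all $i,j$ whether $\min_x(A_{ix}+B_{xj})\le\Theta_{ij}$, for given integers $\Theta_{ij}\in[0,2U]$.

Draw a horizontal zero-length path for each $i$ and each $j$, and a vertical one for each $x$. Beside each crossing, connect the two paths by an edge of length $3U+A_{ix}$ or $3U+B_{xj}$. Subdivide so that each edge is crossed at most once. Paths $i$ and $j$ are at distance $6U+\min_x(A_{ix}+B_{xj})$. Make all these vertices centers of quota one.

Number the pairs $(i,j)$ by $t=N^2+1,\dots,2N^2$, and let $T=10U$. Attach a vertex $c_t$ to path $i$ and a vertex $u_t$ to path $j$, by edges of length $tT$. Attach $u'_t$ to $c_t$, and $c'_t$ to $u_t$, by edges of length
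$$\theta_t=2tT+6U+\Theta_{ij}+\tfrac12<(2t+1)T.$$
Make $c_t$ and $c'_t$ centers of quota two.

After the matches at distance zero, each of these centers has one free place, and only the vertices $u_t,u'_t$ are unmatched. Consider the gadgets in increasing order of $t$. A pair formed from gadgets numbered at least $t$, involving a later gadget, has distance at least $(2t+1)T>\theta_t$. Inductively, only primed vertices remain from earlier gadgets. Any available pair involving one of them has distance at least $4(N^2+1)T>\theta_t$.

Thus $c_t$ is matched to $u_t$ exactly when their distance is less than $\theta_t$, which is the required test. Otherwise both are matched to their primed neighbors. In either case only primed vertices can remain. ∎

An $n^{1+o(1)}$-time algorithm for these graphs would therefore compute min-plus products with polynomially bounded entries in $N^{2+o(1)}$ time.

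## 5 Conclusions

We have reduced the time for stable graph matching from $O(n\sqrt n\log n)$ to randomized $n^{1+o(1)}$ for all weighted undirected graphs that exclude a fixed minor. We have also given an $O(m\sqrt n)$ algorithm for arbitrary unweighted graphs when ties may be broken freely. These are asymptotic results. We have not implemented the algorithms, and the constants in the minor-free bound are large.

Several questions remain open:

- Can Theorem 1 be made deterministic, or its $n^{o(1)}$ factor be reduced to a polylogarithm?
- Does it extend to directed minor-free networks, when both sides rank a pair by the distance from the center to the vertex?
- What is the right dependence on the number of crossings? Theorem 1 gives a polynomial improvement over [12] for up to $n^{1/2-\varepsilon}$ crossings, while Theorem 15 uses linearly many.

## References

1. A. Abboud and S. Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. FOCS 2016.
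2. I. Abraham and C. Gavoille. Object location using path separators. PODC 2006.
3. P. K. Agarwal and J. Matoušek. Dynamic half-space range reporting and its applications. *Algorithmica*, 1995.
4. Y. Bartal and M. Mendel. Multiembedding of metric spaces. *SIAM J. Comput.*, 2004.
5. I. Boneh, S. Golan, S. Mozes, D. Prigan, and O. Weimann. Faster construction of a planar distance oracle with $\tilde O(1)$ query time. ICALP 2025. arXiv:2503.18425.
6. S. Cabello. Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. SODA 2017.
7. T. M. Chan. A dynamic data structure for 3-D convex hulls and 2-D nearest neighbor queries. *J. ACM*, 2010.
8. P. Charalampopoulos, P. Gawrychowski, Y. Long, S. Mozes, S. Pettie, O. Weimann, and C. Wulff-Nilsen. Almost optimal exact distance oracles for planar graphs. *J. ACM*, 2023.
9. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
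10. D. Das, E. Kipouridis, M. Probst Gutenberg, and C. Wulff-Nilsen. A simple algorithm for multiple-source shortest paths in planar digraphs. SOSA 2022.
11. D. Eppstein. Dynamic generators of topologically embedded graphs. SODA 2003.
12. D. Eppstein, M. T. Goodrich, D. Korkmaz, and N. Mamano. Defining equitable geographic districts in road networks via stable matching. arXiv:1706.09593, 2017.
13. D. Eppstein, M. T. Goodrich, and N. Mamano. Reactive proximity data structures for graphs. LATIN 2018. arXiv:1803.04555.
14. S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM J. Comput.*, 1975.
15. J. Fakcharoenphol and S. Rao. Planar graphs, negative weight edges, shortest paths, and near linear time. *J. Comput. Syst. Sci.*, 2006.
16. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
17. M. Hajiaghayi and M. JafariRaviz. Graph minor decomposition in almost-linear time. arXiv:2612.02453, 2026.
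18. C. Hoffman, A. E. Holroyd, and Y. Peres. A stable marriage of Poisson and Lebesgue. *Ann. Probab.*, 2006.
19. H. Kaplan, S. Mozes, Y. Nussbaum, and M. Sharir. Submatrix maximum queries in Monge matrices and partial Monge matrices, and their applications. *ACM Trans. Algorithms*, 2017.
20. P. N. Klein. Multiple-source shortest paths in planar graphs. SODA 2005.
21. M. Kutz. Computing shortest non-trivial cycles on orientable surfaces of bounded genus in almost linear time. SoCG 2006.
22. R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.
23. S. Mozes and D. Prigan. Distances in planar graphs are almost for free! arXiv:2603.26313, 2026.
24. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
25. N. Robertson and P. D. Seymour. Graph minors. XVI. Excluding a non-planar graph. *J. Combin. Theory Ser. B*, 2003.
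26. M. Włodarczyk. Polylogarithmic shortest path decompositions for minor-free graphs in near-linear time. arXiv:2612.36862, 2026.
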